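\documentclass[11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Pm}{P_{\mathrm{match}}}
\DeclareMathOperator{\xc}{xc}
\DeclareMathOperator{\conv}{conv}

\title[Split pairs and the matching polytope]{Split pairs and an upper bound on
the extension complexity of the matching polytope}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This paper gives a short proof, from the definitions alone, of Szusterman's bound
$\ln(n)\,n^3\,1.5^n$ on the extension complexity of the matching polytope of an
$n$-vertex graph. Once the vertices are grouped in pairs, any matching can be
deleted piece by piece so that the remaining vertex set never splits more than two
pairs. This yields an explicit flow formulation with at most $n^3\,2^{(n-1)/2}$
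inequalities. It also shows that the lower bound of Fiorini and Pashkovich for
such formulations is tight up to a polynomial factor.
\end{abstract}

\maketitle

\section{Introduction}

An \emph{extension} of a polytope $P$ is a polytope $Q$ together with an affine map
$\pi$ such that $\pi(Q)=P$. The \emph{extension complexity} $\xc(P)$ is the
smallest number of inequalities in a linear description of an extension of $P$;
equations are not counted. For a finite simple graph $G=(V,E)$, the
\emph{matching polytope} is
\[
\Pm(G)=\conv\{\chi_M : M \text{ is a matching of } G\}\subset\R^E,
\]
where $\chi$ denotes the characteristic vector. Keeping only the perfect matchings
gives the polytope $P_{PM}(G)$.

Rothvoss \cite{rothvoss} proved that, for the complete graph $K_n$ with $n$ even,
both polytopes have extension complexity $2^{\Omega(n)}$. In the other direction,
Faenza, Fiorini, Grappe and Tiwary \cite{ffgt} showed that
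$\xc(P_{PM}(K_n))\le\mathrm{poly}(n)\,2^{n/2}$, a bound they describe as implicit
in \cite{kpt}. Szusterman adapted their method to arbitrary matchings.

\begin{theorem}[{Szusterman \cite[Theorem 4]{szusterman}}]\label{thm:sz}
Every graph $G$ on $n\ge1$ vertices satisfies
$\xc(\Pm(G))\le\ln(n)\cdot n^3\cdot1.5^n$.
\end{theorem}

The proof in \cite{szusterman} builds a randomized protocol for the slack matrix.
It rests on Edmonds' description of $\Pm(G)$, Yannakakis' factorization theorem,
and Lov\'asz's analysis of greedy covers. A shorter route is sketched for perfect
matchings in \cite[Section 1]{rothvoss}: cover the matchings by random complete
bipartite graphs, describe each bipartite polytope by the Birkhoff--von Neumann
theorem, and combine the descriptions by Balas' theorem on unions of polytopes.
That route works for arbitrary matchings too, so we do not claim the growth rate
$2^{n/2}$ below as new. Our contribution is a proof that needs none of the tools
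just listed.

\begin{theorem}\label{thm:main}
Every graph $G$ on $n\ge2$ vertices satisfies $\xc(\Pm(G))\le n^3\,2^{(n-1)/2}$.
\end{theorem}

Theorem \ref{thm:sz} follows. For $n\ge2$ we have
$2^{(n-1)/2}\le1.5^{n-1}\le\ln(n)\,1.5^n$, because $\ln2>2/3$. For $n=1$ the
polytope is a point and needs no inequality.

To prove Theorem \ref{thm:main}, we represent the matchings as paths in a small
acyclic digraph (Section \ref{sec:matching}). There is no covering step, and no
inequality description of any matching polytope is used, not even a bipartite one.
The only polyhedral fact required is that a flow decomposes into paths, which we
reprove in Section \ref{sec:paths}.

Two earlier ideas lie behind the construction. The first is the classical passage
from dynamic programs to flow formulations \cite{mrc}. Fiorini and Pashkovich
\cite[Section 4.2]{fp} applied it to $P_{PM}(K_n)$, with vertex subsets as nodes,
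and obtained size $O(2^{0.695n})$, which is too large for Theorem \ref{thm:sz}. The
second is to pair the vertices in advance. It comes from the algorithms of
Bj\"orklund \cite{bjorklund} and of Cygan and Pilipczuk \cite[Section 5]{cp}, which
count perfect matchings in time $\mathrm{poly}(n)\,2^{n/2}$. The latter authors
follow the cycles that a perfect matching forms with the fixed pairs. Lemma
\ref{lem:pivot} reduces their bookkeeping to one invariant, which also handles
unmatched vertices. As a by-product, we close the exponential gap between the upper
and lower bounds of \cite{fp} for $P_{PM}(K_n)$ (Section \ref{sec:optimal}).

\section{Extensions from branching programs}\label{sec:paths}

By a \emph{branching program} we mean a finite acyclic digraph with two distinct
nodes $s$ and $t$, such that no arc enters $s$ and no arc leaves $t$. Let $A$ be
its set of arcs. A \emph{flow} is a vector $y\in\R_{\ge0}^A$ whose inflow equals
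its outflow at every node other than $s$ and $t$. Let $Q$ be the set of flows with
outflow $1$ at $s$. The only inequalities in this description of $Q$ are the $|A|$
inequalities $y_a\ge0$. The following lemma is standard.

\begin{lem}\label{lem:flow}
$Q=\conv\{\chi_\gamma:\gamma\text{ is a directed path from $s$ to $t$}\}$.
\end{lem}

\begin{proof}
The set $Q$ is convex and contains every $\chi_\gamma$. Conversely, let $y$ be a
nonzero flow. By conservation and acyclicity, any arc in the support of $y$ extends
forwards and backwards, within the support, to an $s$--$t$ path $\gamma$.
Subtracting $(\min_{a\in\gamma}y_a)\chi_\gamma$ leaves a flow with smaller support.
By induction, $y=\sum_\gamma\lambda_\gamma\chi_\gamma$ with all
$\lambda_\gamma\ge0$. The sum $\sum_\gamma\lambda_\gamma$ is the outflow at $s$,
which is $1$ if $y\in Q$.
\end{proof}

\section{A branching program for the matching polytope}\label{sec:matching}

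Let $V=\{1,\dots,n\}$ with $n\ge2$, and put $m=\lfloor n/2\rfloor$. Call
$\{1,2\},\{3,4\},\dots,\{2m-1,2m\}$ the \emph{pairs}; they need not be edges of
$G$. A set $U\subseteq V$ \emph{splits} a pair if it contains exactly one of its
two vertices. Let
\[
\F=\{U\subseteq V: U\text{ splits at most two pairs}\}.
\]
The \emph{pivot} $p(U)$ of a nonempty set $U\in\F$ is the smallest vertex of $U$
that lies in a split pair, or the smallest vertex of $U$ if no pair is split.

\begin{lem}\label{lem:pivot}
If $U\in\F$ and $w\in U$, then $U\setminus\{p(U),w\}\in\F$. The case $w=p(U)$ is
allowed.
\end{lem}

\begin{proof}
Deleting a vertex affects at most one pair. If $U$ splits one or two pairs, then
deleting the pivot lowers this number by one. If $U$ splits none, then deleting the
pivot splits at most one. In both cases $U\setminus\{p(U)\}$ splits at most one
pair, and deleting $w$ splits at most one more.
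\end{proof}

The branching program has node set $\F$, with $s=V$ and $t=\emptyset$. From each
nonempty $U\in\F$ we draw an arc to $U\setminus D$, \emph{labelled} $D$, for the
following sets $D$:
\begin{itemize}
\item the singleton $D=\{p(U)\}$ (the pivot stays unmatched);
\item each edge $D=\{p(U),w\}$ of $G$ with $w\in U$ (the pivot is matched to $w$).
\end{itemize}
These arcs end in $\F$ by Lemma \ref{lem:pivot}. The digraph is acyclic because the
sets shrink along arcs. Let $A$ and $Q$ be as in Section \ref{sec:paths}, and
define $\pi:\R^A\to\R^E$ by
\[
\pi(y)_e=\sum_{a\text{ labelled }e}y_a .
\]

\subsection{Correctness and size of the extension}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The labels along an $s$--$t$ path $\gamma$ partition $V$ into singletons and edges.
These edges form a matching $M$, and $\pi(\chi_\gamma)=\chi_M$.

Conversely, a matching $M$ partitions $V$ into blocks, namely its edges and the
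unmatched singletons. Start from $V$ and repeatedly delete the block containing the
current pivot. The current set is always a union of blocks, so each deletion
follows an arc. We obtain an $s$--$t$ path $\gamma$ with
$\pi(\chi_\gamma)=\chi_M$. By Lemma \ref{lem:flow}, $\pi(Q)=\Pm(G)$.

It remains to count the arcs. Once we have chosen which pairs a set $U$ splits,
there are two options for each pair: one vertex or the other if it is split, both
or neither if it is not. When $n$ is odd, there are also two options for the vertex
$n$. Hence
\[
|\F|=\Bigl(1+m+\binom m2\Bigr)2^{\lceil n/2\rceil}
\le 2m^2\cdot2^{(n+1)/2}\le n^2\,2^{(n-1)/2}.
\]
At most $n$ arcs leave each node, so
$\xc(\Pm(G))\le|A|\le n^3\,2^{(n-1)/2}$.
\end{proof}

For example, when $n=6$, the matching $\{13,45\}$ corresponds to the path
\[
\{1,2,3,4,5,6\}\xrightarrow{\,13\,}\{2,4,5,6\}\xrightarrow{\,2\,}\{4,5,6\}
\xrightarrow{\,45\,}\{6\}\xrightarrow{\,6\,}\emptyset,
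\]
whose nodes split $0,2,1,1,0$ pairs respectively.

Theorems \ref{thm:sz} and \ref{thm:main} are now proved, and neither depends on
what follows.

\section{The growth rate is optimal for branching programs}\label{sec:optimal}

Let $\xc_{\mathrm{path}}(P)$ be the least number of arcs in a branching program
whose polytope $Q$ maps linearly onto $P$. Fiorini and Pashkovich
\cite[Theorem 6 and Lemma 5]{fp} proved that
\[
\xc_{\mathrm{path}}(P_{PM}(K_{m,m}))=\Omega(2^m/\sqrt m),
\]
and that $\xc_{\mathrm{path}}$ does not increase on passing to a nonempty face.
They placed $\xc_{\mathrm{path}}(P_{PM}(K_n))$ between $\Omega(2^{n/2}/\sqrt n)$
and $O(2^{0.695n})$. Their lower bound has the right exponent.

\begin{cor}
Let $P$ be $\Pm(K_n)$, or $P_{PM}(K_n)$ with $n$ even. Then
\[
\Omega(2^{n/2}/\sqrt n)\le\xc_{\mathrm{path}}(P)\le n^3\,2^{(n-1)/2}.
\]
\end{cor}

\begin{proof}
Section \ref{sec:matching} gives the upper bound for $\Pm(K_n)$. For $P_{PM}(K_n)$,
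remove the arcs labelled by singletons; the remaining $s$--$t$ paths give exactly
the perfect matchings.

For the lower bound, fix a copy of $K_{m,m}$ in $K_n$, where
$m=\lfloor n/2\rfloor$. Impose $x_e=0$ for the edges outside this copy, and
$\sum_{e\ni v}x_e=1$ for each of its vertices $v$. This defines a face of $P$ equal
to $P_{PM}(K_{m,m})$, and the two results quoted above apply.
\end{proof}

\section{Appendix}

\subsection{About the covering by bipartite graphs}

The fixed pairs also make the covering route of \cite{ffgt,rothvoss} explicit. This
saves a factor of order $n$ over Theorem \ref{thm:main}, at the price of quoting
two theorems:
\begin{itemize}
\item the matching polytope of a bipartite graph is described by $x\ge0$ and
$\sum_{e\ni v}x_e\le1$ for all vertices $v$ \cite[Chapter 18]{schrijver};
\item nonempty polytopes $P_1,\dots,P_k\subset\R^d$ satisfy
$\xc(\conv\bigcup_iP_i)\le\sum_i(\xc(P_i)+1)$ \cite{balas}.
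\end{itemize}

Let $M$ be a matching of $G$. In the graph formed by $M$ and the pairs, every cycle
alternates between the two and so has even length. This graph is therefore
bipartite. One side $X$ of a bipartition splits all $m$ pairs, and every edge of
$M$ joins $X$ to $V\setminus X$.

Exactly $2^{\lceil n/2\rceil}$ sets $X$ split all the pairs. For each of them, take
the matching polytope of the subgraph of $G$ formed by the edges between $X$ and
$V\setminus X$, viewed in $\R^E$. It is described by at most $n^2/4+n$
inequalities. By the previous paragraph, $\Pm(G)$ is the convex hull of the union
of these polytopes. Hence
\[
\xc(\Pm(G))\le(n/2+1)^2\,2^{\lceil n/2\rceil}.
\]

\end{document}
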